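\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Id}{\mathcal{I}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Consistency for Functional Lagged Regression\\ with Sparse Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

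\begin{document}
\maketitle

\begin{abstract}
In functional lagged regression, a scalar time series is obtained by linearly filtering a time series of curves. For curves measured with noise at a few random locations, Rub\'in and Panaretos estimated the filter by Tikhonov regularisation and by spectral truncation, and stated a consistency theorem for each method. We give one short, self-contained proof for both estimators. It rests on a variance bound for averages of raw covariances and on one operator identity. It needs neither sharp uniform rates for the smoothers nor perturbation bounds for eigenfunctions. The original statements omit two hypotheses: the smoothing bias must be small relative to the regularisation, and the number of measurements per curve needs more than a finite mean. We show by counterexamples that the theorems are false as printed, and we prove them with these hypotheses supplied. The original rate condition on the Tikhonov parameter is weakened along the way.
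\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A lagged regression explains a response series $\{Z_t\}$ by the past, present and future of a regressor series $\{X_t\}$, through the relation
\[
Z_t=\sum_{k\in\Z}\cB_kX_{t-k}+e_t .
\]
In the frequency domain, the filter $\{\cB_k\}$ is found by dividing a cross-spectral density by a spectral density \citep{Bri}. When the $X_t$ are curves, the divisor is a compact operator and the division has to be regularised. For fully observed curves, \citet{HKK} proved consistency of spectral truncation, and \citet{PP} obtained rates for Tikhonov regularisation.

\citet{RP}, henceforth RP, considered curves that are seen only through a few noisy measurements. They estimate both densities by local linear smoothing. Their main results, Theorems~1 and~2, assert that the Tikhonov and truncation estimators of the filter are consistent. The argument has three large parts. A supremum norm rate for the cross-spectral density is derived in four lemmas. A corresponding rate for the spectral density is taken from \citet[Theorem~2]{RPs}. Finally, the Tikhonov estimator is treated by resolvent bounds, and the truncation estimator by appeal to the proof of \citet[Theorem~1]{HKK}. We know of no other proof.

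Our purpose is to replace this chain, including the two imported theorems, by a direct argument. Operator norms are dominated by $L^2$ norms of kernels, so pointwise variances give all the rates that are needed. Conditioning on the latent curves yields one variance bound, which covers both smoothers and also the invertibility of their design matrices. The error in the filter is then written in terms of the residual of the empirical normal equation. Each regularisation method only has to satisfy three elementary norm bounds.

The theorems cannot be proved exactly as printed, because in that form they are false. Their assumptions compare the regularisation with the stochastic error of the smoothers, but not with the bias. They also allow the number of measurements to be so heavy-tailed that one curve supplies almost all the pairs at lag zero. We therefore add a bias condition and a moment condition, and show that neither can be dropped from the Tikhonov theorem, nor the first from the truncation theorem. The bias condition holds whenever the bias terms are dominated by the rates used in RP, as their argument tacitly requires. The estimators, the conclusions, and the assumptions on the curves, the noise and the filter are unchanged.

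Several ingredients are familiar. Residual decompositions are standard for inverse problems with an inexact operator \citep{VV,BF}. A stochastic error with a single inverse power of the Tikhonov parameter appears, for fully observed functional autoregression, in \citet[Proposition~2]{Zhao}. \citet{HK} avoid eigenvalue gaps in the related problem of prediction. For independent curves, $L^2$ rates of local linear covariance estimators are given by \citet{ZW}. Our bias calculation uses the usual reproduction of affine functions \citep{FG}, and bounding a supremum through the variation of the kernel goes back at least to \citet{Nad}.

Section~\ref{sec:model} recalls the model and the estimators. Section~\ref{sec:asymp} states the results, and Section~\ref{sec:disc} comments on their scope. The proofs are in Appendix~\ref{sec:proofs}. The consistency proof is complete in Sections~\ref{sec:aux}--\ref{sec:thm2}, and the rest of the appendix concerns the added hypotheses.

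\section{Model and estimation methodology}\label{sec:model}

\subsection{Regression model and observation scheme}

Let $\mathcal H=L^2([0,1])$, complexified when we work in the frequency domain. We write $\|\cdot\|$ for its norm and for operator norms, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $L^2$ and supremum norms of functions on $[0,1]^d$. The data are
\[
Z_t=\sum_{k\in\Z}\cB_kX_{t-k}+e_t,\qquad Y_{tj}=X_t(x_{tj})+\epsilon_{tj},\qquad j=1,\dots,N_t,\quad t=1,\dots,T,
\]
where $\cB_kf=\int b_kf$ with $b_k\in\mathcal H$. Each of the families $\{e_t\}$ and $\{\epsilon_{tj}\}$ is i.i.d., centred and of finite variance. The curves, the counts, the locations and the two error families are mutually independent. As in RP, the curves are centred.

Put $R^X_h(x,y)=\E[X_h(x)X_0(y)]$, let $\sR^X_h$ be the operator with this kernel, and let $r_h=\|R^X_h\|_\infty$. We keep RP's labels for their assumptions.
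\begin{itemize}
\item[(A1)] $\{X_t\}$ is second-order stationary, with smooth paths and $\E\|X_t\|^2<\infty$.
\item[(A2)] $\sum_hr_h<\infty$, and the nuclear norms of the $\sR^X_h$ are summable.
\item[(A3)] $\sum_k\|b_k\|<\infty$.
\end{itemize}
The cross-covariance kernels are then
\begin{equation}\label{eq:cross}
R^{ZX}_h(y)=\E[Z_hX_0(y)]=\sum_k\int b_k(x)R^X_{h-k}(x,y)\dd x .
\end{equation}

\subsection{Spectral analysis}

We omit the superscript $X$ or $ZX$ in formulae that apply to both cases. For $L\in\mathbb N$, let $W_h=(1-|h|/L)_+$ be Bartlett's weights, so that $\sum_hW_h=L$. The (cross-)spectral density kernel and its Fej\'er mean are
\[
f_\omega=\frac1{2\pi}\sum_hR_he^{-\I h\omega},\qquad
f_{L,\omega}=\frac1{2\pi}\sum_hW_hR_he^{-\I h\omega},\qquad\omega\in[-\pi,\pi].
\]
The associated operators (functionals, in the case $ZX$) are $\sF_\omega$ and $\sF_{L,\omega}$. Similarly, put $\sB_\omega=\sum_k\cB_ke^{-\I k\omega}$ and $\sB_{L,\omega}=\sum_kW_k\cB_ke^{-\I k\omega}$. All these families are continuous in $\omega$. The operators $\sF^X_\omega$ are non-negative with bounded traces, and \eqref{eq:cross} gives the normal equation $\sF^{ZX}_\omega=\sB_\omega\sF^X_\omega$.

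\subsection{Nonparametric estimation}

The two smoothers of RP can be described together. For each lag $|h|<L$ and each $t$ with $1\le t,t+h\le T$, there are raw covariances $G_i$ at locations $u_i\in[0,1]^d$, indexed by $i\in I_{h,t}$. Let $I_h$ be the disjoint union of the $I_{h,t}$ over $t$. There are also a bandwidth $B$ and lag weights $a_h$.
\begin{itemize}
\item \emph{Spectral density.} Here $d=2$, $B=B_R$, $G_i=Y_{t+h,j}Y_{tk}$ and $u_i=(x_{t+h,j},x_{tk})$. All pairs $(j,k)$ are used, except $j=k$ when $h=0$. The weights are given by $1/a_0=\sum_tN_t(N_t-1)$ and $1/a_h=(T-|h|)\bar N^2$ for $h\ne0$, where $\bar N=T^{-1}\sum_tN_t$.
\item \emph{Cross-spectral density.} Here $d=1$, $B=B_C$, $G_i=Z_{t+h}Y_{tj}$ and $u_i=x_{tj}$. The weights are all equal. Their value does not affect the estimator, and we take $1/a_h=T\,\E N_1$.
\end{itemize}
Let $K(v)=\frac34(1-v^2)_+$, $K_B(u)=\prod_{l=1}^dB^{-1}K(u_l/B)$ and $p_z(u)=(1,(u-z)/B)^\top\in\mathbb R^{d+1}$. Write $[c]_0$ for the first coordinate of a vector $c$. The estimator at $z\in[0,1]^d$ is $\hat f_\omega(z)=\frac L{2\pi}[\hat c]_0$, where $\hat c\in\mathbb C^{d+1}$ minimises
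\begin{equation}\label{eq:ls}
\sum_{|h|<L}W_ha_h\sum_{i\in I_h}K_B(u_i-z)\,\bigl|G_ie^{-\I h\omega}-c^\top p_z(u_i)\bigr|^2 .
\end{equation}
The corresponding operator is $\hat\sF_\omega$. Replacing $h$ by $-h$ and exchanging the two coordinates in \eqref{eq:ls} shows that $\hat\sF^X_\omega$ is self-adjoint. It need not be non-negative. Let $\hat\lambda^\omega_1\ge\hat\lambda^\omega_2\ge\cdots$ be its positive eigenvalues, padded with zeros if necessary, and let $\hat\varphi^\omega_j$ be orthonormal eigenfunctions.

The Tikhonov and truncation inverses are, respectively,
\[
\sG_\omega=(\hat\sF^X_\omega+\rho\Id)^{-1}
\qquad\text{and}\qquad
\sG_\omega=\sum_{j\le K_T}\frac1{\hat\lambda^\omega_j}\,\hat\varphi^\omega_j\otimes\hat\varphi^\omega_j ,
\]
with parameters $\rho>0$ and $K_T\in\mathbb N$. The estimators $\hat\cB^{Tikh}_k$ and $\hat\cB^{trunc}_k$ are obtained from them by
\[
\hat\sB_\omega=\hat\sF^{ZX}_\omega\sG_\omega,\qquad
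\hat\cB_k=\frac1{2\pi}\int_{-\pi}^\pi\hat\sB_\omega e^{\I k\omega}\dd\omega .
\]
Under the hypotheses of the theorems below, they are well defined with probability tending to one.

\section{Asymptotic results}\label{sec:asymp}

All limits are taken as $T\to\infty$. Put
\[
\psi_X=\frac L{\sqrt T\,B_R^2},\qquad\psi_{ZX}=\frac L{\sqrt T\,B_C},\qquad\beta=B_R+B_C+\frac1L .
\]
The first two quantities are the rates used in RP. The third will bound the bias. The following assumptions are theirs, and we refer to them collectively as (B). Their (B7) concerns the noise variance and plays no part in the theorems.
\begin{itemize}
\item[(B1)] The $N_t$ are i.i.d.\ copies of a count $N$ with $\E N<\infty$ and $\Prob(N>1)>0$.
\item[(B2)] The $x_{tj}$ are i.i.d.\ with a strictly positive density $g\in C^2[0,1]$.
\item[(B3)] The $R^X_h$ are of class $C^2$, with second derivatives bounded uniformly in $h$.
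\item[(B4)] $\sum_{h_1,h_2,h_3}\|\cum(X_{h_1},X_{h_2},X_{h_3},X_0)\|_\infty<\infty$. As usual, this is understood to include that the fourth-order cumulant kernels exist and are invariant under time shifts.
\item[(B5)] $\sum_h|h|r_h<\infty$.
\item[(B6)] $B_R\to0$ and $TB_R^6\to\infty$.
\item[(B8)] $B_C\to0$ and $TB_C^4\to\infty$.
\item[(B9)] $L\to\infty$, $\psi_X\to0$ and $\psi_{ZX}\to0$.
\end{itemize}
Conditions that are not in RP carry the letter F. The first says that the number of pairs of measurements on a curve has finite variance.
\begin{itemize}
\item[(F1)] $\E N^4<\infty$.
\end{itemize}

\begin{proposition}\label{prop:rate}
Assume (A1)--(A3), (B1)--(B5) and (F1). For either smoother, if $B\le1/2$, $TB^{3d}\to\infty$ and $L\le\sqrt T$, then
\[
\sup_\omega\|\hat f_\omega-f_{L,\omega}\|_2=O_p\Bigl(\frac L{\sqrt{TB^d}}+B\Bigr).
\]
\end{proposition}

For Tikhonov regularisation, RP impose an identifiability condition and a rate condition. We add a condition on the bias.
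\begin{itemize}
\item[(C)] $\sF^X_\omega$ is injective for every $\omega$.
\item[(D)] $\rho\to0$, $\psi_{ZX}=o(\rho)$ and $\psi_X=o(\rho^2)$.
\item[(F2)] $\beta=o(\rho)$.
\end{itemize}

\begin{theorem}\label{thm:tikh}
Under (A1)--(A3), (B), (C), (D), (F1) and (F2),
\[
\sup_{k\in\Z}\|\hat\cB^{Tikh}_k-\cB_k\|=o_p(1).
\]
\end{theorem}

The proof uses (D) and (F2) only through the weaker requirements $\rho\to0$ and $\delta=o(\rho)$, where
\begin{equation}\label{eq:delta}
\delta=B_R\,\psi_X+\sqrt{B_C}\,\psi_{ZX}+\beta .
\end{equation}

For truncation, let $\lambda^\omega_1\ge\lambda^\omega_2\ge\cdots$ be the eigenvalues of $\sF^X_\omega$. Put $\Lambda^\omega_k=\min(\lambda^\omega_{k-1}-\lambda^\omega_k,\lambda^\omega_k-\lambda^\omega_{k+1})$ with $\lambda^\omega_0=\infty$, and define $\hat\Lambda^\omega_k$ in the same way from the $\hat\lambda^\omega_k$. Again, the first two conditions are those of RP.
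\begin{itemize}
\item[(E1)] $\inf_\omega\Lambda^\omega_k>0$ for every $k$.
\item[(E2)] $K_T$ is the largest $k$ for which
\begin{gather*}
\inf_\omega\hat\lambda^\omega_k\ge2\psi_X,\qquad
\int_{-\pi}^\pi\Bigl(\sum_{m\le k}(\hat\lambda^\omega_m)^{-2}\Bigr)^{1/2}\dd\omega\le\psi_{ZX}^{-1},\\
\int_{-\pi}^\pi\sum_{m\le k}(\hat\lambda^\omega_m)^{-2}\dd\omega\le\psi_X^{-1/2},\qquad
\int_{-\pi}^\pi\sum_{m\le k}(\hat\Lambda^\omega_m)^{-2}\dd\omega\le\psi_X^{-1/2}.
\end{gather*}
\item[(F3)] $\beta=o(\psi_X^{1/4}+\psi_{ZX})$.
\end{itemize}

\begin{theorem}\label{thm:trunc}
Under (A1)--(A3), (B), (C), (E1), (E2), (F1) and (F3),
\[
\sup_{k\in\Z}\|\hat\cB^{trunc}_k-\cB_k\|=o_p(1).
\]
\end{theorem}

Without the F conditions, these are Theorems~1 and~2 of RP. The proofs of their Lemmas~2--4 find a bias of order $B_C^2$ at each lag and a lag-window bias of order $1/L$, and absorb both into the stochastic rate. The rate that they quote for the spectral density likewise has no bias term. Absorbing such terms presupposes
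\[
LB_C^2+L^{-1}=O(\psi_{ZX}),\qquad LB_R^2+L^{-1}=O(\psi_X).
\]
Since $B^2=LB^2\cdot L^{-1}$, these relations give $B_R=O(\psi_X)$ and $B_C^2=O(\psi_{ZX}\psi_X)$. Hence $\beta=o(\psi_X^{1/2})$, so (F3) holds and (F2) follows from (D). Outside this regime, the printed statements can fail.

\begin{proposition}\label{prop:counter}
In each of the following situations, there are a model and tuning sequences satisfying (A1)--(A3), (B), (C) and (D) for which $\|\hat\cB_0-\cB_0\|$ does not tend to zero in probability.
\begin{itemize}
\item[(i)] For both estimators: (E1), (E2) and (F1) hold, and (F2), (F3) hold with the term $1/L$ deleted from $\beta$.
\item[(ii)] For the Tikhonov estimator: (F1) holds, and (F2) holds with the term $B_R$ deleted from $\beta$. The same is true for the term $B_C$.
\item[(iii)] For the Tikhonov estimator: (F2) holds, and $\E N^q<\infty$ for every $q<2$.
\end{itemize}
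\end{proposition}

A truncation argument covers the moments between (iii) and (F1).

\begin{proposition}\label{prop:moments}
In Theorems~\ref{thm:tikh} and~\ref{thm:trunc}, (F1) may be replaced by $\E N^{8/3}<\infty$. It may be replaced by $\E N^2<\infty$ if $\nu/B_R$ is added to $\beta$, where $\nu^2=T^{-1}\E\min(N,\sqrt T)^4\to0$.
\end{proposition}

\section{Discussion of the assumptions}\label{sec:disc}

The bias conditions are mild. Take $L\asymp T^{1/3}$, as in the simulations of RP, and $B_R=B_C=T^{-1/15}$. Then (F3) holds and (F2) follows from (D). Moreover, (D) requires $\rho\gg T^{-1/60}$, whereas our proof needs only $\rho\gg T^{-1/15}$.

The proof also shows what the other assumptions are for. The density $g$ need only be bounded away from zero and infinity. The spacing condition (E1) serves only to ensure that the rule (E2) lets $K_T$ grow. No decay of the filter beyond (A3) is needed, although the lag-window bias of the cross-spectral density need not then be $O(1/L)$. This is why we compare $\hat\sB_\omega$ with $\sB_{L,\omega}$.

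We do not claim that the powers of the bandwidths in $\beta$ are optimal, and parts (ii) and (iii) of Proposition~\ref{prop:counter} are proved only for the Tikhonov estimator. We do not reprove the supremum norm results for the smoothers, since the theorems do not need them.

\appendix
\section{Proofs of formal statements}\label{sec:proofs}

The constants $c,C>0$ depend only on the model, and $T$ is large. Integrals in $\omega$ are over $[-\pi,\pi]$, and the subscript $\omega$ is sometimes dropped. For $u\in[0,1]^d$ we write $g(u)=\prod_lg(u_l)$.

\subsection{Auxiliary lemmas}\label{sec:aux}

Let $n_h=\E|I_h|$. By (B1), $n_h\ge cT$ when $|h|<L\le\sqrt T$.

\begin{lemma}\label{lem:var}
Under the assumptions of Proposition~\ref{prop:rate}, for every bounded measurable $\kappa:[0,1]^d\to\mathbb R$, the average $n_h^{-1}\sum_{i\in I_h}\kappa(u_i)G_i$ has mean $\int\kappa R_hg$ and variance at most $C\|\kappa\|_2^2/T$. The same holds with $G_i$ and $R_h$ replaced by $1$.
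\end{lemma}

\begin{proof}
Let $\xi_t(x,y)=X_{t+h}(x)X_t(y)$ if $d=2$, and $\xi_t(y)=Z_{t+h}X_t(y)$ if $d=1$. We claim that, uniformly in $h\in\Z$, in $u$ and in finite sets $J\subset\Z$,
\begin{equation}\label{eq:latent}
\var\sum_{t\in J}\xi_t(u)\le C|J| .
\end{equation}
For $d=2$, the definition of the fourth cumulant gives
\[
|\cov(\xi_s(u),\xi_t(u))|\le\|\cum(X_{s+h},X_s,X_{t+h},X_t)\|_\infty+r_{s-t}^2+r_{s-t+h}\,r_{s-t-h},
\]
and the sum over $s$ is bounded by (A2) and (B4). For $d=1$, apply this case and Minkowski's inequality to $\xi_t(y)=\sum_k\int b_k(x)X_{t+h-k}(x)X_t(y)\dd x+e_{t+h}X_t(y)$, using (A3) and the fact that the terms $e_{t+h}X_t(y)$ are uncorrelated.

In particular, $\E\xi_t(u)^2\le C$. No measurement error occurs twice in a raw covariance, so $\E(G_i^2\mid\text{counts, locations})\le C$. Put $V_t=\sum_{i\in I_{h,t}}\kappa(u_i)G_i$. By the Cauchy--Schwarz inequality and (F1),
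\begin{equation}\label{eq:block}
\E V_t^2\le C\,\E|I_{h,t}|^2\,\|\kappa\|_2^2\le C\|\kappa\|_2^2 .
\end{equation}
Now condition on $\mathcal X=\sigma(X_t,e_t:t\in\Z)$. We have $\E(V_t\mid\mathcal X)=\E|I_{h,t}|\int\kappa\xi_tg$, which gives the mean. Given $\mathcal X$, the variables $V_s$ and $V_t$ are independent unless $s-t\in\{0,h,-h\}$. Therefore
\[
\var\sum_tV_t\le3\sum_t\E V_t^2+C\var\int\kappa g\sum_t\xi_t\le CT\|\kappa\|_2^2,
\]
by \eqref{eq:block}, \eqref{eq:latent} and Minkowski's inequality. For the last assertion, take $\xi_t=1$.
\end{proof}

\begin{lemma}\label{lem:res}
Let $\sF_\omega$ be a continuous family of injective non-negative operators, and let $\sup_\omega\|\hat\sF_\omega-\sF_\omega\|=o_p(1)$. Let $\sP_\omega$ be random operators with $\sup_\omega\|\sP_\omega\|=O_p(1)$ and $\sup_\omega\|\hat\sF_\omega\sP_\omega\|=o_p(1)$. Then $\int\|\sD_\omega\sP_\omega\|\dd\omega=o_p(1)$ for every fixed continuous family of functionals $\sD_\omega$.
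\end{lemma}

\begin{proof}
For $\eta>0$, insert $(\sF+\eta\Id)^{-1}(\eta\Id+\sF)$ between $\sD$ and $\sP$ to get
\[
\|\sD\sP\|\le\|\eta\sD(\sF+\eta\Id)^{-1}\|\,\|\sP\|+\eta^{-1}\|\sD\|\,\|\sF\sP\| .
\]
For fixed $\eta$, the last term is $o_p(1)$ uniformly in $\omega$. The deterministic factor $\|\eta\sD(\sF+\eta\Id)^{-1}\|$ is at most $\|\sD\|$. It tends to zero as $\eta\downarrow0$, by the spectral theorem and injectivity. So does its integral, by dominated convergence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

Put $\gamma_h=a_hn_h$ and
\[
S_h(z)=\frac1{n_h}\sum_{i\in I_h}K_B(u_i-z)p_z(u_i)p_z(u_i)^\top,\qquad
Q_h(z)=\frac1{n_h}\sum_{i\in I_h}K_B(u_i-z)p_z(u_i)G_i .
\]
The normal equations of \eqref{eq:ls} give
\begin{equation}\label{eq:explicit}
\hat f_\omega=\frac1{2\pi}\sum_hW_he^{-\I h\omega}\,[S^{-1}\gamma_hQ_h]_0,\qquad S=\frac1L\sum_hW_h\gamma_hS_h,
\end{equation}
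whenever $S$ is invertible. If $d=1$, then $\gamma_h=1-|h|/T$. If $d=2$, then $\gamma_h$ is either $(\E N/\bar N)^2$ or the ratio of $\E[N(N-1)]$ to its sample version. In both cases $\max_{|h|<L}|\gamma_h-1|=O_p(T^{-1/2})$, so we may work on the event that all $\gamma_h$ lie in $[1/2,2]$.

\medskip\noindent\emph{Bias.}
By Lemma~\ref{lem:var}, $\E S_h(z)=M(z):=\int K_B(u-z)p_z(u)p_z(u)^\top g(u)\dd u$ for every $h$. In the variable $v=(u-z)/B$, the domain of integration contains one of the $2^d$ orthants of $[-1,1]^d$. A non-zero affine function cannot vanish on an orthant, so the eigenvalues of $M(z)$ lie in $[c,C]$, uniformly in $z$ and $B$. Define the population smoother
\[
(A\phi)(z)=\Bigl[M(z)^{-1}\int K_B(u-z)p_z(u)\phi(u)g(u)\dd u\Bigr]_0 .
\]
It reproduces affine functions, and $|A\phi(z)|\le C\sup\{|\phi(u)|:\max_l|u_l-z_l|\le B\}$. Subtracting from $\phi$ its tangent at $z$, we obtain
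\begin{equation}\label{eq:taylor}
\|A\phi-\phi\|_\infty\le C\min\bigl(\|\phi\|_\infty,\,B^2\|D^2\phi\|_\infty\bigr).
\end{equation}
Apply this to $R^X_h$ if $d=2$, and to each term of \eqref{eq:cross} if $d=1$. By (A3), (B3) and (B5),
\[
\sum_h\|AR_h-R_h\|_\infty\le C\sum_h\min(r_h,B^2)\le C\sum_{|h|\le1/B}B^2+CB\sum_{|h|>1/B}|h|r_h\le CB .
\]
Thus $\|Af_{L,\omega}-f_{L,\omega}\|_2\le CB$, and it remains to prove
\begin{equation}\label{eq:fluct}
\sup_\omega\|\hat f_\omega-Af_{L,\omega}\|_2=O_p\bigl(L/\sqrt{TB^d}\bigr).
\end{equation}

\medskip\noindent\emph{Invertibility.}
An entry of $S_h(z)-M(z)$ is a centred average $U(\kappa_z)$ of the kind in Lemma~\ref{lem:var}. Here $\kappa_z(u)=\prod_lB^{-1}k_l((u_l-z_l)/B)$, and each $k_l$ is one of the Lipschitz functions $v^mK(v)$, $m=0,1,2$. Let $\kappa_z'=\partial_{z_1}\cdots\partial_{z_d}\kappa_z$, so that $\|\kappa'_z\|_2^2\le CB^{-3d}$. On $[0,1]^d$, the function $\kappa_z$ is the integral of $\kappa'_y$ over $y\in\prod_l[-1,z_l]$. Since $U$ is linear, Lemma~\ref{lem:var} gives
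\[
\E\sup_z|U(\kappa_z)|\le\int_{[-1,1]^d}\E|U(\kappa'_y)|\dd y\le C(TB^{3d})^{-1/2}\to0,
\]
uniformly in $h$. The matrices $S_h$ are non-negative, so
\begin{equation}\label{eq:lower}
S\ge\frac1{2L}\sum_hW_hS_h=\frac12M+o_p(1)\qquad\text{uniformly in }z .
\end{equation}
We may therefore also assume that $\sup_z\|S(z)^{-1}\|\le C$.

\medskip\noindent\emph{Fluctuation.}
We have $AR_h=[M^{-1}\E Q_h]_0$, where $M^{-1}\E Q_h$ is bounded, and
\[
S^{-1}\gamma_hQ_h-M^{-1}\E Q_h=S^{-1}\bigl\{(\gamma_hQ_h-\E Q_h)-(S-M)M^{-1}\E Q_h\bigr\}.
\]
Insert this in \eqref{eq:explicit} and use $L(S-M)=\sum_hW_h(\gamma_hS_h-M)$. The result is
\begin{equation}\label{eq:sum}
\sup_\omega\|\hat f_\omega-Af_{L,\omega}\|_2\le C\sum_{|h|<L}\bigl\{\|Q_h-\E Q_h\|_2+\|S_h-M\|_2+|\gamma_h-1|\bigr\}.
\end{equation}
Since $\|\kappa_z\|_2^2\le CB^{-d}$, Lemma~\ref{lem:var} and Fubini's theorem bound the expectation of each norm on the right by $C(TB^d)^{-1/2}$. This proves \eqref{eq:fluct}.\qed

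\subsection{Proof of Theorem~\ref{thm:tikh}}\label{sec:thm1}

We begin with a reduction that is common to both theorems. By \eqref{eq:cross},
\[
\sF^{ZX}_{L,\omega}-\sB_{L,\omega}\sF^X_\omega=\frac1{2\pi}\sum_{k,l}(W_{k+l}-W_k)\,\cB_k\sR^X_l\,e^{-\I(k+l)\omega}.
\]
As $|W_{k+l}-W_k|\le|l|/L$, this has norm at most $C/L$ by (A3) and (B5). Similarly, $\|\sF^X_{L,\omega}-\sF^X_\omega\|\le C/L$. Under (B), Proposition~\ref{prop:rate} applies to both smoothers. With $\delta$ as in \eqref{eq:delta}, it yields
\begin{equation}\label{eq:two}
\sup_\omega\|\hat\sF^X_\omega-\sF^X_\omega\|=O_p(\delta),\qquad
\sup_\omega\|\hat\sF^{ZX}_\omega-\sB_{L,\omega}\hat\sF^X_\omega\|=O_p(\delta).
\end{equation}
Put $\sP_\omega=\Id-\hat\sF^X_\omega\sG_\omega$. Then
\begin{equation}\label{eq:identity}
\hat\sB-\sB=(\hat\sF^{ZX}-\sB_L\hat\sF^X)\,\sG+(\sB_L-\sB)(\Id-\sP)-\sB\sP .
\end{equation}
Suppose that
\begin{equation}\label{eq:three}
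\delta\int\|\sG_\omega\|\dd\omega=o_p(1),\qquad
\sup_\omega\|\sP_\omega\|=O_p(1),\qquad
\sup_\omega\|\hat\sF^X_\omega\sP_\omega\|=o_p(1).
\end{equation}
Then the norm of each term on the right of \eqref{eq:identity} has integral $o_p(1)$. For the first term, use \eqref{eq:two}. For the second, use $\|\sB_L-\sB\|\le\sum_k(1-W_k)\|b_k\|\to0$. For the third, use (C) and Lemma~\ref{lem:res}. Hence
\[
\sup_k\|\hat\cB_k-\cB_k\|\le\frac1{2\pi}\int\|\hat\sB_\omega-\sB_\omega\|\dd\omega=o_p(1).
\]

It remains to check \eqref{eq:three} for the Tikhonov inverse. By (D) and (F2), $\delta=o(\rho)$. So, with probability tending to one, $\hat\sF^X_\omega\ge-\frac\rho2\Id$ for all $\omega$. On this event
\[
\|\sG\|\le2/\rho,\qquad\|\sP\|=\|\rho\sG\|\le2,\qquad\|\hat\sF^X\sP\|=\rho\|\Id-\sP\|\le3\rho,
\]
and \eqref{eq:three} follows.\qed

\subsection{Proof of Theorem~\ref{thm:trunc}}\label{sec:thm2}

We check \eqref{eq:three} for the truncation inverse. Here $\|\sG_\omega\|=1/\hat\lambda^\omega_{K_T}$. The second and third inequalities of (E2), with the Cauchy--Schwarz inequality, give
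\[
\int\|\sG_\omega\|\dd\omega\le\min\bigl(\psi_{ZX}^{-1},\sqrt{2\pi}\,\psi_X^{-1/4}\bigr).
\]
By (B) and (F3), $\delta=o(\psi_X^{1/4}+\psi_{ZX})$, so the first condition holds. The second holds because $\sP_\omega$ is an orthogonal projection.

For the third, let $\varepsilon=\sup_\omega\|\hat\sF^X_\omega-\sF^X_\omega\|=o_p(1)$. The min--max principle gives Weyl's inequality $|\hat\lambda^\omega_j-\lambda^\omega_j|\le\varepsilon$. By (E1) and $\lambda^\omega_j\ge\Lambda^\omega_j$, each $\hat\lambda^\omega_j$ and $\hat\Lambda^\omega_j$ is therefore bounded away from zero, uniformly in $\omega$, with probability tending to one. Since $\psi_X,\psi_{ZX}\to0$, every fixed $k$ satisfies the inequalities of (E2) with probability tending to one. Thus $K_T\to\infty$ in probability. The discarded eigenvalues of $\hat\sF^X_\omega$ lie in $[-\varepsilon,\lambda^\omega_{K_T+1}+\varepsilon]$, so
\[
\sup_\omega\|\hat\sF^X_\omega\sP_\omega\|\le\varepsilon+K_T^{-1}\sup_\omega\tr\sF^X_\omega=o_p(1).
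\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}

In all examples $g=1$, and the errors and the variables $\zeta$ are independent and standard normal. We first freeze some of the parameters $1/L,B_R,B_C,\rho$ at values that can be taken below any prescribed $1/n$. We then show that $\Prob(\|\hat\cB_0-\cB_0\|>1)>1/4$ for all large $T$, or in (iii) for all large $T$ in a fixed sequence. The required rate conditions that involve $T$ hold for each $n$. Letting $n=n(T)\to\infty$ slowly enough gives the example.

\medskip\noindent\emph{(i) Lag-window bias.}
Let $N=2$, $\phi_j(x)=\sqrt2\sin(\pi jx)$ and $s_j=4^{-j^2}$. Put
\[
X_t=\sum_{j\ge1}s_j\zeta_{t,j}\phi_j+\sum_{j\text{ even}}s_j\zeta_{t-1,j-1}\phi_j,\qquad
b_1=\sum_{j\text{ even}}2^{-j}\phi_{j-1},
\]
and $b_k=0$ for $k\ne1$. This is a Gaussian moving average with smooth paths, so (A1)--(A3) and (B1)--(B5) hold. Freeze $L$, put $w=1-1/L$, and take $B_R=B_C=T^{-1/8}$ and $\rho=T^{-1/10}$. Then $\psi_X=LT^{-1/4}$ and $\psi_{ZX}=LT^{-3/8}$, so (D) holds, and $T^{-1/8}$ is both $o(\rho)$ and $o(\psi_X^{1/4})$.

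The operator $\sF^X_{L,\omega}$ is block diagonal. On the span of $\phi_{j-1},\phi_j$, with $j$ even, $a=s_{j-1}$ and $s=s_j$,
\[
2\pi\sF^X_{L,\omega}=\begin{pmatrix}a^2&was\,e^{\I\omega}\\was\,e^{-\I\omega}&2s^2\end{pmatrix},\qquad
2\pi\sF^{ZX}_{L,\omega}=2^{-j}\begin{pmatrix}wa^2e^{-\I\omega}&as\end{pmatrix}.
\]
The value $w=1$ gives $\sF^X_\omega$. For $0\le w\le1$, the square matrix lies between $\frac13$ and $3$ times $\operatorname{diag}(a^2,s^2)$. By the min--max principle, the $m$th eigenvalue of $2\pi\sF^X_{L,\omega}$, and that of $2\pi\sF^X_\omega$, lie in $[s_m^2/3,3s_m^2]$. These intervals are disjoint, and both families satisfy (C) and (E1).

Let $v_\omega$ solve $\sF^X_{L,\omega}v_\omega=\phi_j$ within the block. It is bounded in $\omega$, and inverting the matrix gives
\[
\sF^{ZX}_{L,\omega}v_\omega=\theta_j:=2^{-j}\,\frac as\,\frac{1-w^2}{2-w^2}\ge\frac{8^{j-1}}L .
\]
Fix an even $j$ with $\theta_j>1$. By Proposition~\ref{prop:rate}, both smoothers are within $O_p(T^{-1/8})$ of the Fej\'er means. Our two verifications of \eqref{eq:three} therefore apply with $\sF^X_L$ in place of $\sF^X$ and $T^{-1/8}$ in place of $\delta$. As $\sG$ commutes with $\hat\sF^X$,
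\[
\hat\sB\phi_j-\theta_j=\bigl\{\hat\sF^{ZX}\sG(\sF^X_L-\hat\sF^X)+(\hat\sF^{ZX}-\sF^{ZX}_L)(\Id-\sP)-\sF^{ZX}_L\sP\bigr\}v .
\]
The integral of the right side is $o_p(1)$, by \eqref{eq:three} and Lemma~\ref{lem:res}. Hence $\hat\cB_0\phi_j\to\theta_j>1$ in probability for both estimators, whereas $\cB_0=0$.

\medskip\noindent\emph{(ii) Smoothing bias.}
Let $\chi\in C^\infty[0,1]$ vanish on $[0,\frac12]$ and be positive on $(\frac12,1]$. Take $N=2$, $b_0=\chi$, $b_k=0$ for $k\ne0$, and the i.i.d.\ curves
\[
X_t(x)=\zeta_t\chi(x)+\sum_{j\ge0}\zeta_{t,j}\frac{x^j}{\sqrt{j!}},\qquad R^X_0(x,y)=\chi(x)\chi(y)+e^{xy}.
\]
Assumptions (A1)--(A3) and (B1)--(B5) hold, and (C) holds because polynomials are dense. The function $R^{ZX}_0$ equals $\|\chi\|^2\chi$ plus an entire function.

Freeze one bandwidth at $B<1/4$, let the other be $T^{-1/8}$, and let $L=\lceil\log T\rceil$. By \eqref{eq:fluct} and Proposition~\ref{prop:rate}, $(2\pi\hat f^X_\omega,2\pi\hat f^{ZX}_\omega)$ converges in probability in $L^2$, uniformly in $\omega$. The limit $(\bar R,\bar r)$ is $(AR^X_0,R^{ZX}_0)$ if $B_R$ is frozen, and $(R^X_0,AR^{ZX}_0)$ if $B_C$ is frozen. Let $\bar\sR$ be the compact self-adjoint operator with kernel $\bar R$.

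We claim that $\bar r$ is not in the range of $\bar\sR$. For $x\in J=(B,1-B)$, the first linear coordinate of $p_z$ is orthogonal to the other coordinates under the weights defining $M$. There, $A$ acts as convolution with $K_B$ in the first variable and, if $d=2$, as the one-dimensional smoother in the second. In either case, an equation $\bar\sR b=\bar r$ would make some non-trivial combination $\alpha\chi+\alpha'K_B*\chi$ analytic on $J$. This combination vanishes on $(B,\frac12-B)$, hence on all of $J$. On $(\frac12-B,\frac12)$ we have $\chi=0<K_B*\chi$, so $\alpha'=0$ and then $\alpha=0$. This proves the claim.

Consequently $\|(\bar\sR+2\pi\rho\Id)^{-1}\bar r\|\to\infty$ as $\rho\downarrow0$, avoiding the countably many values where the inverse does not exist. Otherwise a weak limit point would solve $\bar\sR b=\bar r$. Freeze a small $\rho$ for which this norm exceeds $\|\chi\|+2$. The representer of $\hat\cB^{Tikh}_0$ converges in probability to $(\bar\sR+2\pi\rho\Id)^{-1}\bar r$, which is at distance more than $2$ from $b_0$.

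\medskip\noindent\emph{(iii) Heavy-tailed counts.}
Keep the curves and the filter of (ii). Put $\ell_0=8$, $\ell_m=2^{\ell_{m-1}}$ and $T_m=\ell_m^2/\ell_{m-1}^3$. Let $N=\ell_m$ with probability $1/T_m$ for $m\ge1$, and $N=\ell_0$ otherwise. Then $\E N^q<\infty$ for all $q<2$. At $T=T_m$, let $\Omega_m$ be the event that exactly one count equals $\ell_m$ and all others are at most $\ell_{m-1}$. Its probability tends to $1/e$. Given $\Omega_m$, the exceptional curve $X^*$ has the law of $X_0$.

Freeze all parameters, with $B_R=B_C=1/L\le\rho^2$. This will give (F2) when $n\to\infty$. We use the strong law of large numbers for integrable, stationary, finitely dependent sequences in the Banach space $C([0,1]^d)$. Since $\E N<\infty$, it shows that $\gamma_hS_h\to M$ and $\gamma_hQ_h\to\E Q_h$ uniformly in $z$, except when $d=2$ and $h=0$.

In that case, $\gamma_0S_0$ and $\gamma_0Q_0$ in \eqref{eq:explicit} are to be read as plain averages over $I_0$. On $\Omega_m$, the other curves supply a fraction $O(T_m\ell_{m-1}^2/\ell_m^2)=o(1)$ of the pairs, and so contribute $o_p(1)$. For $X^*$, each sum over $j\ne k$ is a product of two single sums, less a diagonal of size $O_p(\ell_m)$. Apply the law of large numbers to the single sums, given $X^*$. On $\Omega_m$ we obtain $S=M+o_p(1)$ and
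\[
2\pi\hat f^X_\omega=A(X^*\otimes X^*)+o_p(1),\qquad2\pi\hat f^{ZX}_\omega=AR^{ZX}_0+o_p(1),
\]
uniformly in $z$ and $\omega$. Identify kernels with operators. The representer of $\hat\cB^{Tikh}_0$ is then $b^*+o_p(1)$, where $b^*=(A(X^*\otimes X^*)+2\pi\rho\Id)^{-1}AR^{ZX}_0$, provided that this inverse exists.

By \eqref{eq:taylor}, as the bandwidth tends to zero, $b^*$ converges almost surely to $(X^*\otimes X^*+2\pi\rho\Id)^{-1}R^{ZX}_0$. This vector has norm at least $\operatorname{dist}(R^{ZX}_0,\mathbb RX^*)/(2\pi\rho)$. The distance is almost surely positive, because $R^{ZX}_0\ne0$ and $X^*$ is a non-degenerate Gaussian element. Choose first $\rho$ and then the bandwidth so small that, with probability at least $0.9$, $b^*$ exists and $\|b^*\|>\|\chi\|+2$. Since $0.9/e>1/4$, the example is complete.\qed

\subsection{Proof of Proposition~\ref{prop:moments}}

Let $\E N^q<\infty$ with $q=2$ or $q=8/3$, and keep only the first $\lfloor T^{1/q}\rfloor$ measurements on each curve. This changes the data with probability at most $T\,\Prob(N>T^{1/q})\to0$. Put $\nu_q^2=T^{-1}\E\min(N,T^{1/q})^4$. Then $\nu_2\to0$ by dominated convergence, and $\nu_{8/3}^2\le T^{-1/2}\E N^{8/3}$.

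Moments of $N$ beyond the second were used only for $d=2$ and $h=0$, in \eqref{eq:block} and in the bound on $\gamma_0$. For the truncated data, Lemma~\ref{lem:var} holds at this lag with $\nu_q^2$ in place of $1/T$, and $\gamma_0-1=O_p(\nu_q)$. In \eqref{eq:lower}, drop the non-negative term $h=0$, which multiplies $\frac12M$ by $1-1/L$. The bound on \eqref{eq:sum} then gains the term $O_p(\nu_q/B_R)$. Both proofs therefore go through with $\beta+\nu_q/B_R$ in place of $\beta$. For $q=8/3$ the new term is $O(\psi_X^{1/2})$, which is $o(\psi_X^{1/4})$, and is $o(\rho)$ under (D).\qed

\end{document}
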